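# Slowly anchored Hamiltonian templates can lose asymptotic phase on an open set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kvalheim and Revzen embed a given flow, the template, as an attracting invariant manifold with asymptotic phase. They show that the phase survives perturbation when the attraction is fast. We determine how slow the attraction may be when the template is the Hamiltonian flow of a Morse function on a closed surface, with at least one saddle and no two saddles at the same energy. Let $\lambda$ be the largest saddle exponent. If the surface attracts at a rate $\mu\ge\lambda$, almost every nearby point has a phase. For each $\mu<\lambda$ we construct, in a codimension depending on $\mu$, a Kvalheim–Revzen field with rate $\mu$ and arbitrarily small smooth perturbations of it, vanishing on the surface, under which an open set of points has no phase. The saddle then carries a physical measure, although the flow on the attractor preserves area. For algebraic templates there are polynomial examples. One of them has Euler's rigid body as its attractor and divergent time averages on an open set.

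## 1 Introduction

A reduced model is useful when it predicts what the full system will do. In biomechanics and robotics the reduced model is called a *template* and the full system an *anchor* [FK]. Kvalheim and Revzen [KR] ask that the template be an attracting invariant manifold of the anchor, and that each trajectory of the anchor merge with one trajectory of the template. They construct a vector field with these properties at every value of the feedback gain. Their robustness theorem [KR, Theorem 2] requires a large gain, which makes the template normally hyperbolic.

We ask how much of this gain can be saved by settling for less. Suppose that perturbations must leave the template untouched, and that only almost every trajectory has to merge with a template trajectory. For a conservative template one might expect any positive gain to do. The error decays exponentially, and an area-preserving flow cannot gather an open set onto its separatrices. We show that this expectation is wrong, and we find the exact threshold.

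Throughout, $M\subset\mathbb R^3\subset\mathbb R^{2+d}$ is a smooth closed surface with an area form, and $H$ is a Morse function on $M$ with at least one saddle. The template is the Hamiltonian vector field $g$ of $H$. Its eigenvalues at a saddle $p$ are $\pm\lambda_p$, and $\lambda:=\max_p\lambda_p$. Smooth means $C^\infty$.

**Definition 1.** An *anchor* is a smooth vector field $f$ on a neighborhood of $M$ in $\mathbb R^{2+d}$ with $f|_M=g$. Let $\phi_t$ be its flow. The anchor *attracts at rate* $\mu>0$ on a bounded, positively invariant open neighborhood $U$ of $M$ if, for some $C$,
$$\operatorname{dist}(\phi_t(w),M)\le Ce^{-\mu t}\operatorname{dist}(w,M)\qquad(w\in U,\ t\ge0).$$
A point $w$ *has a phase* if $\|\phi_t(w)-\phi_t(x)\|\to0$ as $t\to\infty$ for some $x\in M$.

Our results give the following sharp statement.

**Corollary 1.** *Suppose that no two saddles have the same energy. For $\mu>0$, the following are equivalent.*

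1. *$\mu\ge\lambda$.*
2. *In every codimension $d$, whenever an anchor attracts at rate $\mu$ on $U$, almost every point of $U$ has a phase.*
3. *In every codimension $d$, whenever an anchor attracts at rate $\mu$ on $U$, the points with a phase are dense in $U$.*

The main contribution is the construction for $\mu<\lambda$ (Theorem 2). The counterexamples are arbitrarily small perturbations of fields produced by the recipe of [KR]. Hence the hypothesis of their robustness theorem cannot be replaced by any lower bound on the rate that is smaller than $\lambda$, even if only the existence of a phase on a dense set is wanted.

Asymptotic phase under normal hyperbolicity goes back to Fenichel [Fe] and to Hirsch, Pugh and Shub [HPS]; see also [AFK, EKR]. Hirsch [Hi] obtains it by shadowing when the attraction is faster than the contraction inside the attractor. Luchko and Parasyuk [LP1, LP2] show that this comparison of rates can be dispensed with for hyperbolic and certain partially hyperbolic inner flows. Robinson [Ro] gives an exponentially attracting manifold without asymptotic phase. Physical measures on saddles and divergent time averages are familiar from attracting loops and Bowen's eye [Ta, GGS], where the cycle already attracts within the surface. We know of no earlier example in which the flow on an exponentially attracting manifold preserves volume and the phase fails on an open set.

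In §2 we prove the positive half of Corollary 1, together with a lower bound on the contraction that any counterexample must have. The construction occupies §3. In §4 we state its polynomial version, whose proof is in the appendices. Examples follow in §5, and limitations are discussed in §6.

## 2 Motivation: why a conservative template should keep its phase

Let $f$ attract at rate $\mu$ on $U$. Replacing $U$ by a forward image, we may assume that it lies in a compact tubular neighborhood of $M$. Let $x(t)$ be the point of $M$ nearest to $\phi_t(w)$. Since $f|_M=g$ and $g$ conserves $H$, there is a number $H_\infty=H_\infty(w)$ such that
$$\dot x=g(x)+O(e^{-\mu t}),\qquad H(x(t))=H_\infty+O(e^{-\mu t}).\tag{1}$$
The constants are uniform in $w\in U$.

Near a saddle $p$, the Morse lemma gives coordinates in which
$$H-H(p)=\pm uv,\qquad g=\omega(u,v)\,(u\partial_u-v\partial_v),\qquad \omega>0,\quad\omega(0,0)=\lambda_p.\tag{2}$$
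We write $Q_p$ for a small square $|u|,|v|\le r$.

### 2.1 Captured points

Call $w$ *captured* if its forward limit set contains a saddle and is not a single point.

**Lemma 1.** *A point of $U$ has a phase if and only if it is not captured.*

*Proof.* The forward limit set of a trajectory of $g$ is an equilibrium or a closed orbit. So a captured point has no phase.

If $w$ is not captured, its limit set is a compact, connected, invariant subset of a level of $H$, and must be an equilibrium or a closed orbit. An equilibrium is itself a phase for $w$. Near a closed orbit, choose coordinates $(\vartheta,H)$ with $g=\varpi(H)\partial_\vartheta$. By (1), $\dot\vartheta=\varpi(H_\infty)+O(e^{-\mu t})$. Thus $\vartheta(t)-\varpi(H_\infty)t$ converges, and $w$ has a phase. ∎

Liouville's theorem suggests that capture is rare. Consider an anchor
$$\dot x=g(x)+Y(x,y),\qquad \dot y=-Sy,$$
with $Y(x,0)=0$ and a *constant* positive definite matrix $S$. For fixed $y(0)$, the first equation has exponentially small divergence, so it distorts area by a bounded factor. By (1), the captured points lie at time $t$ in a set whose area tends to zero. They therefore form a null set, however small $S$ may be.

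### 2.2 What capture costs

For a general anchor put $\Theta:=\max_p\,(-\operatorname{div}f(p))$, the maximum being over the saddles. Since $g$ preserves area, $-\operatorname{div}f(p)$ is the sum of the $d$ normal contraction rates at $p$.

**Theorem 1.** *Let $f$ attract at rate $\mu$ on $U$.*

1. *If $\mu>\lambda$, every point of $U$ has a phase.*
2. *If $\mu=\lambda$, or if $\mu<\lambda$ and*
$$\Theta<d\mu+\frac{\lambda\mu}{\lambda-\mu},\tag{3}$$
*then almost every point of $U$ has a phase.*

Part 1 is what the classical theory predicts. It comes out of the same short computation as part 2.

*Proof.* In part 2 we may decrease $\mu$ slightly, so that (3) holds and $\mu\ne\lambda_p$ for all $p$. Fix a small $\varepsilon>0$ such that each saddle satisfies either $\lambda_p+\varepsilon<\mu$ or $\lambda_p>\mu$. Choose $r$ so that $\omega\le\lambda_p+\varepsilon$ on $Q_p$.

Let $w$ be captured, and let $p$ be a saddle in its limit set. Then $x(t)$ visits $Q_p$ during infinitely many maximal intervals $[t_0,t_0+T]$, with $t_0\to\infty$. For large $t_0$ it enters through $|v|=r$ and leaves through $|u|=r$. As $H_\infty=H(p)$, equation (1) gives $|v(t_0+T)|\le Ce^{-\mu(t_0+T)}$. Integrating $\dot v=-\omega v+O(e^{-\mu t})$ backward yields
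$$r\le Ce^{-\mu t_0}\Big(e^{(\lambda_p+\varepsilon-\mu)T}+\int_0^Te^{(\lambda_p+\varepsilon-\mu)s}\,ds\Big).$$
For large $t_0$ this is impossible if $\lambda_p+\varepsilon<\mu$, which proves part 1. Otherwise it gives $T\ge(\mu t_0-C)/(\lambda_p+\varepsilon-\mu)$.

Put $\kappa_p=\mu/(\lambda_p+2\varepsilon-\mu)$. Let $E_{p,n}$ be the set of points of $U$ within $Ce^{-\mu n}$ of $M$ whose projected trajectory stays in $Q_p$ for time $\kappa_pn$. We have shown that $\phi_n(w)\in E_{p,n}$ for infinitely many integers $n$.

The equilibrium $p$ of $f$ is hyperbolic, and $\lambda_p$ is its only unstable eigenvalue. Its local stable manifold is a graph $u=\psi(v,\nu)$, where $\nu$ denotes normal coordinates. The function $\tilde u=u-\psi$ satisfies $\dot{\tilde u}=a\tilde u$, with $a$ continuous and $a(p)=\lambda_p$. So, for small $r$ and large $n$, we have $|\tilde u|\le Ce^{-(\lambda_p-\varepsilon)\kappa_pn}$ on $E_{p,n}$. Hence
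$$\operatorname{vol}E_{p,n}\le C\exp\big(-d\mu n-(\lambda_p-\varepsilon)\kappa_pn\big).$$

The limit set of $w$ consists of saddles and separatrices, so every invariant measure on it is carried by saddles. By Liouville's formula, $\det\mathsf D\phi_n(w)\ge e^{-(\Theta+\varepsilon)n}$ for all large $n$. The points that satisfy this inequality and are sent by $\phi_n$ into $E_{p,n}$ have volume at most $e^{(\Theta+\varepsilon)n}\operatorname{vol}E_{p,n}$. Since
$$\frac{\lambda_p\mu}{\lambda_p-\mu}\ge\frac{\lambda\mu}{\lambda-\mu},$$
condition (3) makes these volumes summable when $\varepsilon$ is small. The Borel–Cantelli lemma and Lemma 1 finish the proof. ∎

A counterexample must therefore couple the normal dynamics to the template. Its excess contraction $\Theta-d\mu$ must also tend to infinity as $\mu\uparrow\lambda$.

## 3 Anchors that steer an open set onto a separatrix

### 3.1 The setup

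**Definition 2.** A *separatrix cycle* $\Gamma$ is a union of distinct saddles $p_j$, $j\in\mathbb Z/m$, and trajectories $\gamma_j$ of $g$ from $p_j$ to $p_{j+1}$. We require $H-H(\Gamma)$ to have the same sign in all $m$ sectors bounded at $p_j$ by $\gamma_{j-1}$ and $\gamma_j$. Put $\lambda_\Gamma:=\min_j\lambda_{p_j}$.

If a saddle is the only saddle at its energy, each of its outgoing separatrices returns to it and forms a cycle with $m=1$.

**Theorem 2.** *Let $\Gamma$ be a separatrix cycle and $0<\mu<\lambda_\Gamma$. Let $\rho\ge2$ be an integer with $\mu<(1-1/\rho)\lambda_\Gamma$, and put $d=2(\rho+1)(\rho+2)$. There are a smooth field of symmetric matrices $S(x)\ge\mu I$, a smooth vector field $X$ on $M$, a linear form $\ell$ on $\mathbb R^d$, and a tubular neighborhood $\mathcal B\cong M\times\{\|y\|<r_0\}$ of $M$ in $\mathbb R^{2+d}$, such that the vector fields*
$$f_\epsilon:\qquad\dot x=g(x)+\epsilon\,\ell(y)X(x),\qquad\dot y=-S(x)y\tag{4}$$
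*have the following properties.*

1. *The field $f_0$ is an output of the construction in [KR, §3]. It has the smooth phase map $(x,y)\mapsto(x,0)$ on $\mathcal B$.*
2. *Every $f_\epsilon$ is an anchor that attracts at rate $\mu$ on $\mathcal B$.*
3. *For every $\epsilon\ne0$ there is a nonempty open set $W\subset\mathcal B$ all of whose points have forward limit set $\Gamma$. No point of $W$ has a phase.*
4. *If $m=1$, the time average of every continuous function $\varphi$ converges on $W$ to $\varphi(p_1)$. If $m\ge2$, there is a smooth function whose time averages diverge at every point of $W$.*

The idea is that a passage near a saddle at energy $h$ takes time about $\lambda_p^{-1}\log(1/h)$. Decaying normal coordinates therefore record powers of $h$. A linear combination of these records estimates $h$ to high order, and the coupling subtracts almost all of it. The used records are then moved into rapidly contracting coordinates and lost.

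This resembles the measure, act and erase cycle of Maxwell's demon as described by Bennett [Be]. Trapping an open set at a critical point of a return map is also the mechanism behind the wandering domains of Colli and Vargas [CV].

We first design the return map, and then realize it by a flow.

### 3.2 The return map

Choose numbers $1=e_0<e_1<\dots<e_\rho$ so close to $1$ that
$$(1-e_\rho/\rho)\,\lambda_\Gamma>\mu.\tag{5}$$
In particular $e_\rho<\rho$. Put
$$e_{\rho+1}=\rho,\qquad a=\rho^2,\qquad b=\rho^3+1,\qquad K=\rho(b+1)+1.$$

Write $y=(z,q)$, where $z=(z_{ki})$ and $q=(q_{ki})$ are arrays indexed by $0\le k\le\rho+1$ and $0\le i\le\rho$. Let $\Lambda$ be the diagonal matrix with entry $e_k-e_i/\rho$ on $z_{ki}$ and entry $K$ on each $q_{ki}$. By (5), every diagonal entry exceeds $\mu/\lambda_\Gamma$.

For $|h|\le1/2$ put $\tau=h^{\rho-1}$, and define $c_0(h),\dots,c_\rho(h)$ by
$$\sum_{i=0}^{\rho}c_i(h)\,\xi^{-e_i/\rho}=\frac{1-\tau}{1-\tau\xi}+O\big(|\xi-1|^{\rho+1}\big)\qquad(\xi\to1).\tag{6}$$
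Matching derivatives in $\log\xi$ gives an invertible Vandermonde system whose matrix does not depend on $h$. So the $c_i$ exist and are smooth, and the error in (6) is uniform for $|h|,|\xi-1|\le1/2$.

Write $\sigma_k=\sum_iq_{ki}$ for the row sums of $q$, and define
$$(\mathcal C(h)q)_{ki}=c_i(h)\,\sigma_i,\qquad A(h)=\begin{pmatrix}\mathcal C(h)&-I\\ I&0\end{pmatrix},\qquad\ell(y)=\sigma_0-\sigma_{\rho+1}.$$
The return map will be
$$R(h,y)=\big(h',\,A(h')\,(h')^{\Lambda}y\big),\qquad h'=h-\ell(y),\tag{7}$$
which makes sense when $0<h'\le1/2$. In components,
$$h'=h-\sigma_0+\sigma_{\rho+1},\qquad q'_{ki}=(h')^{e_k-e_i/\rho}z_{ki},\qquad z'_{ki}=c_i(h')\,\sigma'_i-(h')^Kq_{ki}.\tag{8}$$

### 3.3 A trapping region

Given $h_0>0$, let $\Omega$ be the set of $(h,y)$ with $0<h<h_0$ that satisfy, with $\theta:=\sigma_0/h$ and for all $k,i$,
$$\begin{aligned}
&\text{(a)}\quad|\theta-1|<h^a, &\qquad&\text{(b)}\quad|\sigma_k/h^{e_k}-\theta|<h^b,\\
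&\text{(c)}\quad|z_{ki}-c_i(h)\sigma_i|<h^K, &&\text{(d)}\quad|q_{ki}|<\sqrt{h_0}.
\end{aligned}$$
This set is open, and it shrinks to the origin as $h_0\to0$. For each small $h$ it contains the point with $q_{k0}=h^{e_k}$, all other $q_{ki}=0$, and $z_{ki}=c_i(h)h^{e_i}$.

**Lemma 2.** *For all sufficiently small $h_0$, every $(h,y)\in\Omega$ satisfies*
$$h'=h^\rho(1+O(h)),\qquad\|R(h,y)\|=O(h).$$
*Moreover, every point within distance $h^{\rho K+1}$ of $R(h,y)$ lies in $\Omega$. In particular $R(\Omega)\subset\Omega$.*

*Proof.* All implied constants depend only on $\rho$ and the $e_i$. Put $\xi=h'/h^\rho$. By (8) and (b),
$$\tau\xi=1-\theta(1-\tau)+O(\tau h^b).$$
We use this in two forms, the first of which also uses (a):
$$\xi-1=\frac{(1-\theta)(1-\tau)}{\tau}+O(h^b)=O(h^{\rho^2-\rho+1}),\qquad\theta=\frac{1-\tau\xi}{1-\tau}+O(h^b).\tag{9}$$
The first proves the estimate for $h'$.

Since $(h')^{-e_i/\rho}=h^{-e_i}\xi^{-e_i/\rho}$ and $e_i<\rho$ for $i\le\rho$, equation (8) and (c) give
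$$\frac{\sigma'_k}{(h')^{e_k}}=\sum_{i=0}^\rho c_i(h)\,\frac{\sigma_i}{h^{e_i}}\,\xi^{-e_i/\rho}+O(h^{K-\rho}).\tag{10}$$
The sum does not depend on $k$. So the left side of (b) at $R(h,y)$ is
$$O(h^{K-\rho})=O(h^{\rho b+1})=O(h)\,(h')^b.$$

Now take $k=0$ in (10), and apply (b), (6) and (9):
$$\theta'=\theta\sum_ic_i(h)\xi^{-e_i/\rho}+O(h^b)=1+O(|\xi-1|^{\rho+1})+O(h^b).$$
As $(\rho^2-\rho+1)(\rho+1)=\rho^3+1=b$, the left side of (a) at $R(h,y)$ is $O(h^b)=O(h)\,(h')^a$.

By (8) and (d), the left side of (c) at $R(h,y)$ is less than $\sqrt{h_0}\,(h')^K$. Conditions (a)–(c) give $z=O(h)$. Hence $q'=O(h)$, and then $z'=O(h)$. Thus for small $h_0$, all four conditions hold at $R(h,y)$ with their right sides halved.

Finally, displace $R(h,y)$ by at most $h^{\rho K+1}=O(h)(h')^K$. The left sides of (c) and (d) change by $O(h)(h')^K$. Those of (a) and (b) change by $O(h)(h')^{K-\rho}$, and $K-\rho\ge b\ge a$. The right sides change by factors $1+O(h)$. So all four conditions still hold. ∎

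### 3.4 Realizing the return map

The construction of [KR] stabilizes $M$ by a gradient, so $S$ has to be symmetric. Ballantine [Ba] showed that every matrix with positive determinant is a product of positive definite symmetric matrices. We need a version with a parameter.

**Lemma 3.** *There are a constant $\kappa>0$ and smooth symmetric matrices $0<Z_i(h)\le I$, defined for $|h|\le1/2$, such that $\kappa A(h)=Z_9(h)\cdots Z_1(h)$.*

*Proof.* Write $\mathsf U(B)=\begin{pmatrix}I&B\\0&I\end{pmatrix}$ and $J=\operatorname{diag}(I,2I)$. With $T=\mathsf U(2B)$,
$$\mathsf U(B)=TJT^{-1}J^{-1}=(TJT^{\top})\,(TT^{\top})^{-1}\,J^{-1}.$$
So $\mathsf U(B)$ and its transpose are products of three positive definite symmetric matrices that depend smoothly on $B$. Also
$$A(h)=\mathsf U(\mathcal C(h)-I)\,\mathsf U(I)^{\top}\,\mathsf U(-I).$$
Multiply each of the nine factors by a small positive constant. ∎

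**Proposition 1.** *There are $S\ge\mu I$ and $X$ as in Theorem 2, and a section $\Sigma_j\subset M\times\mathbb R^d$ transverse to each $\gamma_j$, with the following property. Each $\Sigma_j$ has coordinates $(h,y)$, where $h$ is a constant multiple of $H-H(\Gamma)$. For $\epsilon=1$, the flow of (4) induces the map $R$ from $\Sigma_{j-1}$ to $\Sigma_j$ whenever $h$ and $h'$ are small and positive.*

*Proof.* We use $H$ only as a first integral, so we may assume that it vanishes on $\Gamma$ and is positive in the sectors of Definition 2. Choose disjoint charts (2) at the $p_j$ in which $H=uv$ and the sector is $u,v>0$. Write $\omega_j$ for the function $\omega$ in the $j$th chart. By (5), we can shrink the charts until $\omega_j\Lambda\ge\mu I$ on them.

*The background.* Let $\chi_j$ be a cutoff with values in $[0,1]$, supported in the $j$th chart and equal to $1$ for $|u|,|v|\le3r$. Put
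$$S_0=\sum_j\chi_j\omega_j\Lambda+\Big(1-\sum_j\chi_j\Big)\mu I.$$
This matrix is diagonal, and $S_0\ge\mu I$.

Around a point of each $\gamma_j$ choose a flow box outside the charts, with coordinates $(s,H)\in[-\delta,\delta]^2$ and $g=\partial_s$. We take the boxes small and disjoint. Let $\Sigma_j=\{s=0\}\times\mathbb R^d$.

A trajectory of $g$ with small energy $H>0$ runs from the $(j-1)$st box through $Q_{p_j}$ to the $j$th box. In $Q_{p_j}$ it goes from $u=H/r$ to $u=r$, so $\int\omega_j\,dt=\log(r^2/H)$ there. The remaining transit times are smooth in $H$ up to and across $H=0$. Hence the transition matrix of $\dot y=-S_0y$ from $\Sigma_{j-1}$ to $\Sigma_j$ is
$$\Delta_j(H)\,H^\Lambda,$$
where $\Delta_j$ is positive, diagonal, and smooth for $|H|\le\delta$, after shrinking $\delta$.

*The matrix $A$.* Choose $\eta\ge2\delta$ so large that
$$Z_{0,j}(H):=\kappa^{-1}\eta^{-\Lambda}\Delta_j(H)^{-1}\le I$$
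for all $j$ and all $|H|\le\delta$. Put $h=H/\eta$.

Let $\beta_0,\dots,\beta_9\ge0$ be bump functions of integral $1$, with disjoint supports arranged from left to right in $(-\delta,0)$. Let $\chi(H)$ be a cutoff with values in $[0,1]$, supported in $(-\delta,\delta)$ and equal to $1$ near $0$. In the $j$th box, where $S_0=\mu I$, set
$$S=\mu I-\chi(H)\Big(\beta_0(s)\log Z_{0,j}(H)+\sum_{i=1}^9\beta_i(s)\log Z_i(h)\Big).$$
Elsewhere set $S=S_0$. The logarithms are symmetric and negative semidefinite, so $S\ge\mu I$.

Since $\mu I$ commutes with every matrix, for small $H>0$ the transition matrix becomes
$$Z_9(h)\cdots Z_1(h)\,Z_{0,j}(H)\,\Delta_j(H)\,H^\Lambda=A(h)\,h^\Lambda.$$

*The coupling.* Let $\beta\ge0$ have integral $1$ and support in $(0,\delta)$. In each box put
$$X=-\beta(s)e^{\mu s}\chi(H)\,\partial_h,$$
and put $X=0$ elsewhere.

For $0\le s\le\delta$ we have $S=\mu I$. So a trajectory starting at $(h,y)\in\Sigma_{j-1}$ has normal coordinate $e^{-\mu s}y$ there, and $\dot h=-\beta(s)\ell(y)$. Its energy moves monotonically to $h'=h-\ell(y)$, and is then constant until the trajectory reaches $\Sigma_j$. While the energy is changing, the normal equation does not depend on it. The transition matrix is therefore $A(h')(h')^\Lambda$, which proves (7). ∎

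### 3.5 Properties of the resulting vector field

*Proof of Theorem 2.* **Part 1.** The construction of [KR, §3] starts from a retraction $P$ onto $M$, a submersion $G$ with zero set $M$, and a positive gain $\alpha$. It requires that $\ker\mathsf DP$ and $\ker\mathsf DG$ be complementary, and that $\|G\|$ tend to its unattained supremum at the boundary of $\mathcal B$. The output is
$$f_h-\alpha\,\Pi\,\nabla\|G\|^2,$$
where $f_h$ is the lift of $g$ tangent to the level sets of $G$, and $\Pi$ is the orthogonal projection onto $\ker\mathsf DP$.

The normal bundle of $M\subset\mathbb R^3\subset\mathbb R^{2+d}$ is trivial. Let $x=P(w)$ be the nearest point of $M$, and let $\nu\in\mathbb R^d$ be the coordinates of $w-x$ in a smooth orthonormal normal frame. Take
$$y=G(w)=S(x)^{1/2}\nu,\qquad\mathcal B=\{\|G\|<r_0\},\qquad\alpha=\tfrac12,$$
with $r_0$ small. The requirements above hold.

In the coordinates $(x,y)$ we have $f_h=(g(x),0)$. The gradient term fixes $x$ and gives $\dot\nu=-S(x)\nu$, that is, $\dot y=-S(x)y$. So the output is $f_0$, and the trajectories of $(x,y)$ and $(x,0)$ under $f_0$ merge.

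**Part 2.** Equation (4) gives $\|y(t)\|\le e^{-\mu t}\|y(0)\|$, and $\|y\|$ is comparable to the distance from $M$.

**Part 3.** The substitution $y\mapsto\epsilon y$ turns $f_\epsilon$ into $f_1$. So we may work with $f_1$ on a rescaled tube. Take $h_0$ small enough that $\Omega\subset\Sigma_1$ lies in this tube and that Proposition 1 and Lemma 2 apply. Let $W$ be the set of points whose trajectory meets $\Omega$ at a positive time. It is open by transversality, and it is nonempty.

A trajectory from $W$ crosses the sections forever, with energies
$$h_{n+1}=h_n^\rho(1+o(1))\to0$$
and with $y\to0$. Its limit set is therefore $\Gamma$. By Lemma 1 it has no phase.

**Part 4.** The passage near $p_j$ at energy $h_n$ lasts
$$T_n=(1+o(1))\,\lambda_{p_j}^{-1}\log(1/h_n).$$
All but a bounded part of this time is spent in any prescribed neighborhood of $p_j$. The time between passages is bounded. As $T_n\to\infty$, the assertion for $m=1$ follows.

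Let $m\ge2$, and let $\varphi$ be a smooth function equal to $1$ near $p_1$ and to $0$ near the other saddles. Since $\log h_{n+1}/\log h_n\to\rho>1$, each passage lasts at least a fixed fraction of all the time that precedes it. If the time average of $\varphi$ converged, the passages near $p_1$ would force the limit to be $1$. Those near $p_2$ would force it to be $0$. ∎

*Proof of Corollary 1.* Theorem 1 shows that 1 implies 2, and 2 clearly implies 3. If $\mu<\lambda$, apply Theorem 2 to a loop through a saddle with $\lambda_p=\lambda$. This contradicts 3. ∎

## 4 Polynomial anchors

The fields of §3 contain cutoff functions, and Lemma 2 relies on exact cancellations. However, only finitely many Taylor coefficients take part in these cancellations. The phenomenon therefore also occurs for polynomial equations.

**Theorem 3.** *Suppose that $M=F^{-1}(0)$ for a polynomial $F$ on $\mathbb R^3$ with $dF\ne0$ on $M$, and that $g$ is the restriction of a polynomial vector field. Let $\Gamma,\mu,\rho,d$ be as in Theorem 2. Then there is a polynomial anchor on $\mathbb R^{2+d}$ that attracts at rate $\mu$ on a tubular neighborhood $\mathcal B$ of $M$ and satisfies conclusions 3 and 4 of Theorem 2. On $\mathcal B$ it can be taken arbitrarily close, in any prescribed $C^k$ norm, to an output of the construction in [KR, §3].*

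The proof is in Appendix B.

## 5 Examples

### 5.1 The frictionless pendulum

For $\ddot\vartheta=-\sin\vartheta$ the upright position is a saddle with $\lambda_p=1$. The phase space is a cylinder rather than a closed surface. But the construction of $S$, $X$ and $W$ uses only a neighborhood of $\Gamma$, so it applies to the upper homoclinic loop.

For any $\mu<1/2$ we may take $\rho=2$, which gives $d=24$ and $K=21$. The auxiliary variables decay at least as fast as $e^{-\mu t}$. Nevertheless, from an open set of initial states the pendulum goes over the top forever, and each pause at the top is asymptotically twice as long as the one before. No motion of the free pendulum behaves in this way.

### 5.2 The free rigid body

Euler's equations $\dot x=x\times\mathbb I^{-1}x$, with moments of inertia $0<I_1<I_2<I_3$, define a Hamiltonian flow on the unit sphere. The two rotations about the intermediate axis are saddles with the common exponent
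$$\lambda=\sqrt{(I_1^{-1}-I_2^{-1})(I_2^{-1}-I_3^{-1})}.$$
Four half great circles join them. Two adjacent ones form a separatrix cycle with $m=2$.

By Theorem 3, for every $\mu<\lambda$ there is a polynomial vector field for which this sphere, carrying exactly Euler's equations, attracts at rate $\mu$, while time averages diverge on an open set. On the sphere itself, every continuous function has a time average along every trajectory. By Theorem 1 no such field exists for $\mu\ge\lambda$, since a point with a phase inherits the time averages of its phase.

## 6 Discussion

The failure in Theorem 2 affects statistics as well as individual trajectories. An open set of anchor trajectories has time averages that almost no template trajectory has when $m=1$, and that no template trajectory has when $m\ge2$. The failure cannot fill a whole neighborhood of $M$. If $H(x)$ is not the energy of a saddle, then neither is $H_\infty(w)$ for $w$ close to $x$, and such a $w$ has a phase.

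Our examples are finely tuned, and we do not claim that they form an open set of anchors. Their codimension grows like $(\lambda_\Gamma-\mu)^{-2}$ as $\mu\uparrow\lambda_\Gamma$. Theorem 1 proves that the excess contraction $\Theta-d\mu$ must diverge as $\mu\uparrow\lambda$. We do not know whether the codimension must diverge too, and so the threshold in a fixed codimension remains open.

## Appendix A Linearization relative to the template

The following is a form of Sternberg's theorem [St], proved by the wave-operator method described by Nelson [Ne]. We include the proof because the conjugacy must fix the template pointwise and depend continuously on the vector field. Let $L(u,v,y)=(u,-v,-\Lambda y)$ on $\mathbb R^{2+d}$.

**Lemma 4.** *For each $N\ge1$ there are integers $n_1,n_2$ with the following property. Let $Y$ be a smooth vector field that is supported in a fixed compact set, vanishes on $\{y=0\}$, has zero $2n_1$-jet at the origin, and is sufficiently small in $C^{n_2}$. Then there is a $C^N$ map $\Phi_Y$ that intertwines the flow of $L$ with that of $L+Y$ and is the identity on $\{y=0\}$. Moreover $\Phi_0=\mathrm{id}$, and $Y\mapsto\Phi_Y$ is continuous from the $C^{n_2}$ topology to the $C^N$ topology on compact sets.*

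*Proof.* Write $\mathbf v=(v,y)$ and take $n_2=2n_1+N+2$, with $n_1>N$ to be chosen. Let $Y_2$ be the Taylor polynomial of $Y$ in $u$ of degree $n_1-1$, multiplied by a fixed cutoff in $u$ that equals $1$ near $0$. Put $Y_1=Y-Y_2$.

Both fields have compact support and vanish on $\{y=0\}$. Their derivatives of order at most $N$ satisfy
$$|\partial Y_1|\le C\|Y\|_{C^{n_2}}|u|^{n_1-N},\qquad|\partial Y_2|\le C\|Y\|_{C^{n_2}}\|\mathbf v\|^{n_1-N}.$$

Let $\psi^0,\psi^1,\psi^2$ be the flows of $L$, $L+Y_1$ and $L+Y$. For small $Y$, Gronwall's inequality bounds their derivatives of orders $1,\dots,N+1$ by $Ce^{\Lambda_1|t|}$, where $\Lambda_1$ depends only on $L$ and $N$.

Along $\psi^0_{-t}$ the coordinate $u$ decays like $e^{-t}$. Since $Y_1$ is $C^1$-small and vanishes on $\{\mathbf v=0\}$, along $\psi^1_t$ the coordinate $\mathbf v$ decays at least like $e^{-\gamma t}$. Here $\gamma\in(0,1)$ depends only on $L$. Now
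$$\frac{d}{dt}\,\psi^1_t\circ\psi^0_{-t}=(\mathsf D\psi^1_t\,Y_1)\circ\psi^0_{-t},\qquad\frac{d}{dt}\,\psi^2_{-t}\circ\psi^1_t=-(\mathsf D\psi^2_{-t}\,Y_2)\circ\psi^1_t.$$
On a bounded set, both right sides have $C^N$ norm at most
$$C\|Y\|_{C^{n_2}}\,e^{(\Lambda_2-\gamma(n_1-N))t},$$
where $\Lambda_2$ depends only on $L$ and $N$. Choose $n_1$ so that the exponent is negative.

As $t\to\infty$, the two compositions then converge in $C^N$ on compact sets, uniformly in $Y$. Their limits $\Phi^1$ and $\Phi^2$ are therefore continuous in $Y$. They satisfy
$$\Phi^1\circ\psi^0_s=\psi^1_s\circ\Phi^1,\qquad\Phi^2\circ\psi^1_s=\psi^2_s\circ\Phi^2.$$
Take $\Phi_Y=\Phi^2\circ\Phi^1$. It is the identity on $\{y=0\}$, because the three flows agree there. ∎

## Appendix B Proof of Theorem 3

Apply Theorem 2 with the same $\rho$ and a rate $\mu'$ slightly larger than $\mu$. Fix a small $\epsilon\neq0$ and write $f=f_\epsilon$. Rescale $y$ so that the return map is $R$.

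Put $N=\rho K+1$, and take $n_1,n_2$ from Lemma 4, increasing $n_2$ to at least $k$. Let $\mathcal Y$ be the space of smooth vector fields on $\overline{\mathcal B}$ that vanish on $M$ and have zero $2n_1$-jet at every $p_j$. Give it the $C^{n_2}$ norm.

A small $Y\in\mathcal Y$ satisfies $\|Y\|\le C\|Y\|_{C^1}\|y\|$. So $f+Y$ is an anchor that attracts at rate $\mu$ on $\mathcal B$. It remains to find an arbitrarily small $Y$ for which $f+Y$ is polynomial and satisfies conclusions 3 and 4.

**Step 1: a finite-dimensional sufficient condition.** For $|u|,|v|\le3r$ in the $j$th chart we have $f/\omega_j=L$. Multiply $Y/\omega_j$ by a fixed cutoff, supported in this region and equal to $1$ for $|u|,|v|\le2r$ and small $y$. Lemma 4 gives a map $\Phi_j$, which is $C^N$-close to the identity and fixes the points of $M$. It carries trajectories of $L$ over $Q_{p_j}$ with small $y$ to reparametrized trajectories of $f+Y$.

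Near $\gamma_j$, the flow of $f$ gives two smooth local diffeomorphisms. The first, $\Xi_j$, goes from the exit face $\{u=r\}$ at $p_j$ to $\Sigma_j$. The second, $\Xi'_j$, goes from $\Sigma_j$ to the entry face $\{v=r\}$ at $p_{j+1}$.

Let $\mathcal H_j$ be the map along trajectories of $f+Y$ from $\Phi_j(\{u=r\})$ to $\Phi_{j+1}(\{v=r\})$, and put
$$\mathcal E_j=(\Xi'_j)^{-1}\circ\Phi_{j+1}^{-1}\circ\mathcal H_j\circ\Phi_j\circ\Xi_j^{-1}.$$
This is a $C^N$ local diffeomorphism of $(\Sigma_j,0)$. It fixes $\{y=0\}$ pointwise, depends continuously on $Y$, and is the identity for $Y=0$.

Label the point $\Phi_{j+1}(\Xi'_j(h,y))$ by $(h,y)$. In these labels, the flow of $f+Y$ induces the map $\mathcal E_j\circ R$ from one section to the next.

Let $\mathcal P$ be the finite-dimensional space of $m$-tuples of polynomial maps $\mathbb R^{1+d}\to\mathbb R^{1+d}$ that have degree at most $N$ and vanish on $\{y=0\}$. The Taylor polynomials of the maps $\mathcal E_j-\mathrm{id}$ at $0$ define a continuous map $\mathcal J$ from a neighborhood of $0$ in $\mathcal Y$ to $\mathcal P$.

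Suppose that $\mathcal J(Y)=0$. Since $\|R(h,y)\|=O(h)$ on $\Omega$, we have
$$\|\mathcal E_j(R(h,y))-R(h,y)\|=o(h^{N})$$
there. By Lemma 2, for small $h_0$ each $\mathcal E_j\circ R$ maps $\Omega$ into itself, and $h_{n+1}=h_n^\rho(1+o(1))$ along its orbits. The passage times are those of $L$, reparametrized by $\omega_j$. The proofs of conclusions 3 and 4 now apply to $f+Y$ as they stand.

**Step 2: a continuous right inverse of $\mathcal J$.** Around $\Sigma_j$ take a small flow box for $f$, with coordinates $(t,h,y)$ and $f=\partial_t$. For small $\zeta=(\zeta_j)\in\mathcal P$ consider the isotopy
$$\Psi_t=\mathrm{id}+\vartheta(t)\,\chi\,\zeta_j.$$
Here $\vartheta$ rises from $0$ to $1$ inside the box, and $\chi$ is a cutoff on $\Sigma_j$ equal to $1$ near $0$.

Let $Y_\zeta=(0,(\partial_t\Psi_t)\circ\Psi_t^{-1})$ in these boxes, and $Y_\zeta=0$ elsewhere. Then $Y_\zeta\in\mathcal Y$ depends continuously on $\zeta$, and $Y_0=0$. Its support misses the saddle charts, so $\Phi_j=\mathrm{id}$ and $\mathcal E_j=\mathrm{id}+\zeta_j$ near $0$. Thus $\mathcal J(Y_\zeta)=\zeta$.

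**Step 3: polynomial approximation.** The set
$$\mathcal A=\{Y\in\mathcal Y: f+Y\text{ is polynomial}\}$$
is convex. We claim that it is dense in $\mathcal Y$.

Let $F_1=F$, and let $F_2,\dots,F_d$ be the last $d-1$ coordinates of $\mathbb R^{2+d}$. These polynomials define $M$ and have independent differentials along it. Let $\hat g$ be a polynomial extension of $g$. For $Y\in\mathcal Y$, Hadamard's lemma and a partition of unity give
$$f+Y=\hat g+\sum_iF_i\,a_i$$
with smooth vector fields $a_i$. Approximate the $a_i$ in $C^{n_2}(\overline{\mathcal B})$ by polynomials with the same $2n_1$-jets at the $p_j$. This is possible by the Weierstrass theorem, followed by a small interpolation correction. The claim follows.

Fix a small closed ball $\{\|\zeta\|\le\delta_1\}$ in $\mathcal P$. By density, convexity and a partition of unity on the ball, the family $Y_\zeta$ can be approximated uniformly by a continuous family $Y'_\zeta\in\mathcal A$. By compactness and the continuity of $\mathcal J$, a close enough approximation satisfies
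$$\|\mathcal J(Y'_\zeta)-\zeta\|\le\delta_1.$$
Brouwer's theorem gives a fixed point of $\zeta\mapsto\zeta-\mathcal J(Y'_\zeta)$. At that point $\mathcal J(Y'_\zeta)=0$, so $f+Y'_\zeta$ is the required polynomial anchor. Taking first $\epsilon$, then $\delta_1$, and then the approximation error small makes it as close to $f_0$ as desired. ∎
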